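\documentclass[letterpaper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs for Approximate Byzantine Fault-Tolerance\\ in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of a sum of cost functions held by $n$ agents, of which up to $f$ are Byzantine faulty. Liu, Gupta and Vaidya~\cite{LGV} proved that a property of the costs called $(2f,\epsilon)$-redundancy is necessary for locating a minimum point to within $\epsilon$, and sufficient for locating one to within $2\epsilon$. We give short proofs of both directions, for every dimension and without requiring unique minimum points. Sufficiency follows from one test on points: every true minimum point passes it, and every point that passes it is a correct output. We also show that the factor $2$ cannot be improved. Finally, we shorten the accompanying analysis of distributed gradient-descent, treating comparative gradient elimination and coordinate-wise trimmed mean in one calculation.
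\end{abstract}

\section{Introduction}

In distributed optimization, each of $n$ agents holds a cost function $Q_i:\R^d\to\R$, and the agents wish to minimize the sum. For a non-empty set of agents $S$, write
\[
Q_S=\sum_{i\in S}Q_i,\qquad X_S=\arg\min_{x\in\R^d}Q_S(x).
\]
Su and Vaidya~\cite{SV} asked what can be computed when up to $f$ agents are Byzantine faulty, that is, free to send any messages at all. The costs of such agents may never be learned, so the target becomes $X_S$ for sets $S$ of non-faulty agents.

\subsection{Background: Exact Fault-Tolerance}

Gupta and Vaidya~\cite{GV} showed that the condition for reaching this target exactly is \emph{$2f$-redundancy}: deleting up to $f$ agents from a set of $n-f$ must leave the minimum points unchanged. Noise usually destroys this property, which led Liu, Gupta and Vaidya~\cite{LGV} to relax both the goal and the condition.

\subsection{$(f,\epsilon)$-Resilience and $(2f,\epsilon)$-Redundancy}

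Let $\dist(x,X)=\inf_{y\in X}\norm{x-y}$, where the norm is Euclidean and $\dist(x,\emptyset)=\infty$. For non-empty sets, let $\dist(X,Y)$ be the Hausdorff distance, the larger of $\sup_{x\in X}\dist(x,Y)$ and $\sup_{y\in Y}\dist(y,X)$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\dist(x,Y)\le\dist(x,X)+\dist(X,Y).
\end{equation}

\begin{definition}[$(f,\epsilon)$-resilience]
Consider a class of executions, each with at most $f$ faulty agents. An algorithm is \emph{$(f,\epsilon)$-resilient} on this class if, in each of its executions, the output $\widehat x$ satisfies $\dist(\widehat x,X_S)\le\epsilon$ for all sets $S$ of $n-f$ non-faulty agents.
\end{definition}

\begin{definition}[$(2f,\epsilon)$-redundancy]\label{def:red}
The costs are \emph{$(2f,\epsilon)$-redundant} if $\dist(X_A,X_S)\le\epsilon$ whenever $A\subseteq S$, $|A|=n-2f$ and $|S|=n-f$.
\end{definition}

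Our positive results use this inequality only for non-faulty sets $S$.

\subsection{System Architecture}

We use the synchronous model of~\cite{LGV}, in which the agents communicate with a trusted server. Algorithms are deterministic. The parameters $n$ and $f$ are fixed, and a missing or malformed message is read as zero. As in~\cite{LGV}, we assume $f<n/2$ and leave aside the trivial case $f=0$.

\subsection{Summary of Our Contributions}

The \textbf{first part}, Section~\ref{sec:main}, proves the main result of~\cite{LGV}, which consists of Theorems~1 and~2 there.

\begin{itemize}
\item \emph{Necessity.} The proof in~\cite{LGV} treats scalar costs with unique minimum points, and asserts that suitable faulty costs exist. We write such costs down, and need neither restriction.
\item \emph{Sufficiency.} The proof in~\cite{LGV} picks a minimum point for each set of $n-f$ agents, scores it against the subsets, selects the best set, and compares that set with a non-faulty one. We keep its counting observation and the triangle inequality, and drop the representatives, scores and selection. Correctness takes four sentences.
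\item \emph{Tightness.} A further example, not needed for the two proofs, shows that the factor $2$ is optimal.
\end{itemize}

The \textbf{second part}, Section~\ref{sec:dgd}, proves the gradient-descent results of~\cite{LGV}, namely Theorems~3, 4 and~6 there.

\begin{itemize}
\item The original convergence proof uses a piecewise quartic potential, a lemma of Bottou on non-negative sequences, and an argument by contradiction. We show directly that the estimates enter a ball and stay in it. The step-sizes need not be square-summable.
\item One calculation covers both gradient-filters, with slightly smaller constants. Exchanging two agents replaces the projection argument of~\cite[Lemma~3]{LGV}, and removes the restriction $f\le n/3$ from the gradient bound of~\cite[Lemma~4]{LGV}.
\end{itemize}

\noindent\textbf{Note:} In the second part, two hypotheses are stated in the form in which the proofs of~\cite{LGV} use them; we point out both. We do not prove the alternative bound given as a side result in~\cite[Theorem~5]{LGV}, because it is false as stated (Appendix~\ref{app:examples}).

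\section{Other Related Work}

\subsection{Redundancy and Subset Selection}

The closest predecessor of our test is the exact algorithm of Gupta and Vaidya~\cite[Section~2.1]{GV}. It accepts a point that minimizes the aggregates of \emph{all} $(n-2f)$-subsets of \emph{some} set of $n-f$ agents. We take from it the idea of testing points, but exchange the two quantifiers and allow a tolerance. Their order of quantifiers would also work with a tolerance. Intersecting over all sets of $n-f$ agents, as we do, is familiar from Byzantine vector consensus~\cite{MH,VG}. Selecting one self-consistent subset, as in~\cite{LGV}, is also the method of Steinhardt, Charikar and Valiant~\cite{SCV} for mean estimation, and of Liu and Vaidya~\cite{LV} for set intersection.

Our lower bounds use the standard indistinguishability method~\cite{SV,GV}. Placing two targets symmetrically about a third point, as in Theorem~\ref{thm:nec}(a), is the idea of~\cite{LGV}. We know of no earlier proof that the factor $2$ is tight in this model.

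\subsection{Gradient-Filters}

The gradient-descent analysis of~\cite{LGV} was extended to slow agents in~\cite{LGV2}, where the convergence criterion and the bound for one filter take about five pages each. The tools with which we shorten it are known. Trapping the iterates in a ball is classical for subgradient methods~\cite[Chapter~2]{Shor}. The exchange of two agents appears, for $\epsilon=0$, in~\cite[Lemma~2]{GV}. Viewing a filter's output as a perturbed average gradient is how~\cite{LGV} handles the trimmed mean, and is now common practice~\cite{FGGPS,AGGPR,GDH}.

\section{Necessary and Sufficient Conditions}\label{sec:main}

The following standing assumption of~\cite{LGV} applies to every execution that we consider.

\begin{assumption}\label{as:exist}
The set $X_S$ is non-empty and closed whenever $S$ is a non-empty set of non-faulty agents.
\end{assumption}

\subsection{Necessary Condition}

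An algorithm intended for a single family of costs $Q=(Q_1,\dots,Q_n)$ could have its answer built in. A necessity statement must therefore say on which other executions the algorithm is to work. There are two natural classes:
\begin{enumerate}[label=(\alph*)]
\item the executions whose costs are at least as redundant as $Q$, meaning that they are $(2f,\rho)$-redundant for every $\rho$ for which $Q$ is;
\item the executions that the server cannot distinguish from an execution with costs $Q$.
\end{enumerate}
The proof in~\cite{LGV} works with class~(b). We prove the theorem for each class separately.

\begin{theorem}\label{thm:nec}
Suppose that Assumption~\ref{as:exist} holds, and let $\epsilon\ge0$. If some deterministic algorithm is $(f,\epsilon)$-resilient on class~(a), or on class~(b), then $Q$ is $(2f,\epsilon)$-redundant.
\end{theorem}

We say that an agent \emph{acts on} a function if it follows the algorithm with that function as its cost. When every agent acts on some function, the output depends only on these functions, and any $f$ or fewer agents could be the faulty ones.

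\begin{proof}[Proof for class (a)]
If $Q$ is not $(2f,\epsilon)$-redundant, it is not $(2f,\rho)$-redundant for some $\rho>\epsilon$. Fix $v$ with $\norm v=\rho$, and let three groups of $n-2f$, $f$ and $f$ agents act on
\[
\norm{x},\qquad n\norm{x-v},\qquad n\norm{x+v},
\]
respectively. The last group could be faulty, with true cost $n\norm{x-v}$. Then an aggregate of true costs is minimized only at $0$ if it involves only the first group, and only at $v$ otherwise, since $n$ exceeds the size of that group. These costs are $(2f,\rho)$-redundant, so the output is within $\epsilon$ of $v$. By symmetry it is also within $\epsilon$ of $-v$, which contradicts $\rho>\epsilon$.
\end{proof}

\begin{proof}[Proof for class (b)]
Suppose that $A\subset S$ violate Definition~\ref{def:red}. As $X_A\ne X_S$, the function $h=(Q_i-Q_j)/2$ is non-constant for some $i,j\in S$. Choose $p,q$ with $h(p)<h(q)$ and $\norm{p-q}>2\epsilon$. (Take two points where $h$ differs, and pair one of them with a point far from both.) Let one faulty agent $b\notin S$ act on
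\[
P=\tfrac12(Q_i+Q_j)-Q_S\ \text{ on }\{p,q\},\qquad P=M\ \text{ elsewhere},
\]
while the others act on their costs in $Q$. The aggregates over subsets of $S$ are bounded below. So, for a large constant $M$, adding $P$ to any of them gives a function that attains its minimum, and only in $\{p,q\}$. Hence each of $(S\setminus\{j\})\cup\{b\}$ and $(S\setminus\{i\})\cup\{b\}$ satisfies Assumption~\ref{as:exist} and could be the set of non-faulty agents. On $\{p,q\}$ their aggregates equal $h$ and $-h$, so their unique minimum points are $p$ and $q$. No output is within $\epsilon$ of both.
\end{proof}

The second argument uses only $X_A\neq X_S$. Class~(b) is thus too large to admit a converse when $\epsilon>0$. The next theorem is a converse for class~(a).

\subsection{Sufficient Condition}

\begin{theorem}\label{thm:suff}
Suppose that Assumption~\ref{as:exist} holds, and let $\epsilon\ge0$. There is a deterministic algorithm that is $(f,2\epsilon)$-resilient on all executions with $(2f,\epsilon)$-redundant costs.
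\end{theorem}

\begin{proof}
The server collects the cost functions, and forms the sets $X_A$ from what it receives. It outputs a point $x$, chosen by any fixed rule, that passes the following test:
\begin{equation}\label{eq:test}
\text{every set of $n-f$ agents has a subset $A$ of size $n-2f$ with $\dist(x,X_A)\le\epsilon$.}
\end{equation}

Let $S$ be any set of $n-f$ non-faulty agents. Every set of $n-f$ agents contains $n-2f$ members of $S$, so by redundancy each point of the non-empty set $X_S$ passes the test. Conversely, if $x$ passes, then the test applied to $S$ gives a set $A\subseteq S$ of size $n-2f$ with $\dist(x,X_A)\le\epsilon$. By~\eqref{eq:tri} and redundancy, $\dist(x,X_S)\le2\epsilon$.
\end{proof}

The algorithm of~\cite{LGV} does not need to know $\epsilon$, and this feature can be kept. The server picks one point from each non-empty $X_T$ with $|T|=n-f$, and outputs the one that passes~\eqref{eq:test} with the least tolerance. One of these points passes with tolerance $\epsilon$, so the output does too. Like the original, both versions examine exponentially many subsets in general.

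\subsection{Tightness of the Factor $2$}

\begin{proposition}\label{prop:tight}
Let $\rho>0$. A deterministic algorithm that is $(f,\epsilon)$-resilient on all executions with $(2f,\rho)$-redundant costs exists if and only if $\epsilon\ge2\rho$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:suff} gives one direction. For the other, rescale so that $\rho=1$. We may take $d=1$, by using costs that depend on the first coordinate only. With congruences and indices taken modulo $6$, define for $c=1,3,5$
\[
P_c(x)=\begin{cases}0,&x\equiv c,\\ 1,&x\equiv c\pm1,\\ n+1,&\text{otherwise.}\end{cases}
\]
Take disjoint groups $B_1,B_3,B_5$ of $f$, $f$ and $1$ agents. The agents in $B_c$ act on $P_c$, and the remaining $n-2f-1$ agents act on the zero function.

Fix $k\in\{0,2,4\}$. The group $B_{k+3}$ could be the faulty one, with true cost $P_{k+1}$. Then the true costs of any $n-2f$ or more agents include $P_{k-1}$, or $P_{k+1}$, or both, and no other non-zero function. In these three cases the set of minimum points is, respectively,
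\[
k-1+6\Z,\qquad k+1+6\Z,\qquad k+6\Z.
\]
Indeed, in the last case the aggregate is at most $n$ on $k+6\Z$ and exceeds $n$ elsewhere. Enlarging a set of agents either preserves its case or moves it to the last one, so the true costs are $(2f,1)$-redundant. Some set of $n-f$ non-faulty agents is in the last case, and hence $\dist(\widehat x,k+6\Z)\le\epsilon$.

This holds for $k=0,2,4$ with the same $\widehat x$. Thus $[\widehat x-\epsilon,\widehat x+\epsilon]$ contains three distinct even integers, and $\epsilon\ge2$.
\end{proof}

These costs are neither convex nor continuous, which Assumption~\ref{as:exist} allows. For convex costs, the example in Theorem~\ref{thm:nec}(a) gives $\epsilon\ge\rho$.

\section{Distributed Gradient-Descent}\label{sec:dgd}

We now take the non-faulty costs to be differentiable on $\R^d$. The server keeps an estimate $x^t$ in a compact convex set $\W$. We write $[\,\cdot\,]_\W$ for the Euclidean projection onto $\W$.

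\subsection{Steps in Each Iteration}

\begin{enumerate}[label=\textbf{S\arabic*:}]
\item The server announces $x^t$ and receives a vector $g_i^t$ from each agent $i$. If $i$ is non-faulty, then $g_i^t=\nabla Q_i(x^t)$.
\item A \emph{gradient-filter} combines these vectors into one vector $G_t$. The server sets $x^{t+1}=[x^t-\eta_tG_t]_\W$.
\end{enumerate}
We assume that $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

\begin{theorem}\label{thm:conv}
Let $x^*\in\W$, $r\ge0$ and $\xi>0$. Suppose that $\sup_t\norm{G_t}<\infty$, and that
\[
\iprod{x^t-x^*}{G_t}\ge\xi\quad\text{whenever}\quad\norm{x^t-x^*}\ge r.
\]
Then $\limsup_{t\to\infty}\norm{x^t-x^*}\le r$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. This is~\cite[Theorem~3]{LGV}, with $\eta_t\to0$ in place of $\sum_t\eta_t^2<\infty$. That statement asks for each $\norm{G_t}$ to be finite and writes a limit. Its proof uses a uniform bound, made explicit in~\cite{LGV2}, and controls the upper limit.

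\subsection{Fault-Tolerance of Two Gradient-Filters}

Fix a set $H$ of $n-f$ non-faulty agents, and constants $\mu,\gamma,\lambda>0$.

\begin{assumption}[Lipschitz smoothness]\label{as:lip}
The gradient of each non-faulty cost is $\mu$-Lipschitz on the union of $\W$ and the sets $X_A$ with $A\subset H$, $|A|=n-2f$.
\end{assumption}

In~\cite{LGV} this inequality is stated on $\W$, but the proof of Lemma~4 there applies it at points of $X_A$ as well. Appendix~\ref{app:examples} shows that $\W$ alone is not enough.

\begin{assumption}[Strong convexity]\label{as:cvx}
For all $x,y\in\W$,
\[
\iprod{\nabla Q_H(x)-\nabla Q_H(y)}{x-y}\ge(n-f)\gamma\norm{x-y}^2.
\]
\end{assumption}

\begin{assumption}[Existence]\label{as:W}
The set $\W$ contains a point $x_H\in X_H$.
\end{assumption}

The last assumption is needed only for the second filter.

\begin{assumption}\label{as:sim}
For all $i,j\in H$ and $x\in\W$,
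\[
\norm{\nabla Q_i(x)-\nabla Q_j(x)}\le\lambda\max\{\norm{\nabla Q_i(x)},\norm{\nabla Q_j(x)}\}.
\]
\end{assumption}

We attach two constants, $s$ and $\kappa$, to each filter.

\medskip\noindent\textbf{Comparative gradient elimination (CGE):} $G_t$ is the sum of the $n-f$ shortest received vectors, with ties broken arbitrarily. Put $s=n-f$ and $\kappa=2f$.

\medskip\noindent\textbf{Coordinate-wise trimmed mean (CWTM):} In each coordinate, $G_t$ is the average of the received values after the $f$ largest and the $f$ smallest are discarded. Put $s=1$ and $\kappa=\sqrt d\,\lambda$.

\begin{theorem}\label{thm:filters}
Suppose that the costs are $(2f,\epsilon)$-redundant and that Assumptions~\ref{as:exist}--\ref{as:W} hold, together with Assumption~\ref{as:sim} in the case of CWTM. Let $e_t=\norm{x^t-x_H}$. For either filter:
\begin{enumerate}
\item $\sup_t\norm{G_t}<\infty$.
\item If $c=s\gamma-\kappa\mu$ is positive, then for all $t$,
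\begin{equation}\label{eq:phi}
\phi_t:=\iprod{x^t-x_H}{G_t}\ge c\,e_t\,(e_t-\D\epsilon),\qquad\text{where}\quad \D=\frac{2(n-2f)\kappa\mu}{c}.
\end{equation}
Moreover, $\limsup_{t\to\infty}e_t\le\D\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:filters}. To recover the original statements, put $\D_0=2n\kappa\mu/c\ge\D$. For $\delta>0$, inequality~\eqref{eq:phi} gives $\phi_t\ge c\delta(\D_0\epsilon+\delta)$ whenever $e_t\ge\D_0\epsilon+\delta$. For CGE,
\[
c=\alpha n\gamma\quad\text{and}\quad\D_0=\frac{4\mu f}{\alpha\gamma},\qquad\text{where}\quad\alpha=1-\frac fn\Bigl(1+\frac{2\mu}{\gamma}\Bigr),
\]
and we obtain~\cite[Theorem~4]{LGV}. For CWTM, $c=\gamma-\sqrt d\,\lambda\mu$ and $\D_0=2\sqrt d\,n\mu\lambda/c$, and we obtain~\cite[Theorem~6]{LGV}.

\section{Summary}

We have proved that $(2f,\epsilon)$-redundancy is necessary for $(f,\epsilon)$-resilience by exhibiting the faulty costs, and that it is sufficient for $(f,2\epsilon)$-resilience by means of the test~\eqref{eq:test}. For general costs, the factor $2$ is optimal. For differentiable costs, the guarantees for CGE and CWTM follow from one bound on the non-faulty gradients and a two-case convergence argument.

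\appendix

\section{Appendix: Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Let $e_t=\norm{x^t-x^*}$ and $M=\sup_t\norm{G_t}$. Projection onto $\W$ is non-expansive and fixes $x^*$, so $e_{t+1}\le\norm{x^t-x^*-\eta_tG_t}$. Fix $\delta>0$. For all large $t$ we have $\eta_tM\le\delta$ and $\eta_tM^2\le\xi$, and therefore
\begin{align*}
e_t<r\quad&\Longrightarrow\quad e_{t+1}\le r+\delta,\\
e_t\ge r\quad&\Longrightarrow\quad e_{t+1}^2\le e_t^2-2\eta_t\xi+\eta_t^2M^2\le e_t^2-\eta_t\xi.
\end{align*}
As $\sum_t\eta_t=\infty$, the second case cannot persist forever, so $e_t\le r+\delta$ for some such $t$. Both cases preserve this inequality. Since $\delta$ is arbitrary, $\limsup_te_t\le r$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:filters}}\label{app:filters}

Fix $t$. Let $\bar g$ be the average of the vectors $g_i^t$ with $i\in H$, and let $N$ be their largest norm.

\medskip\noindent\emph{The non-faulty gradients.} Put $m=n-2f$ and $a_i=\nabla Q_i(x_H)$, so that $\sum_{i\in H}a_i=0$. For $A\subset H$ of size $m$, redundancy and Assumption~\ref{as:exist} give a point of $X_A$ within $\epsilon$ of $x_H$. The gradient of $Q_A$ vanishes there, so $\norm{\sum_{i\in A}a_i}\le m\mu\epsilon$ by Assumption~\ref{as:lip}. Since $1\le m<|H|$, each $a_i-a_j$ with $i,j\in H$ is a difference of two such sums, and has norm at most $2m\mu\epsilon$. Averaging over $j\in H$ gives $\norm{a_i}\le2m\mu\epsilon$. By Assumption~\ref{as:lip} again,
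\begin{equation}\label{eq:N}
N\le\mu\,(e_t+2m\epsilon).
\end{equation}

\noindent\emph{The filters.} Both satisfy
\begin{equation}\label{eq:err}
\norm{G_t-s\bar g}\le\kappa N.
\end{equation}
For CGE, at least $n-f$ received vectors have norm at most $N$, so all retained vectors do. The sum $G_t$ arises from $s\bar g=\sum_{i\in H}g_i^t$ by removing at most $f$ terms and adding equally many retained vectors, which gives~\eqref{eq:err}. For CWTM, fix a coordinate. Only $f$ agents lie outside $H$, so every retained value lies between the least and the greatest value sent by $H$. This interval also contains the coordinate of $\bar g$, and has length at most $\lambda N$ by Assumption~\ref{as:sim}. Summing squares over the coordinates gives~\eqref{eq:err}.

\medskip\noindent\emph{Conclusion.} By~\eqref{eq:err}, $\norm{G_t}\le(s+\kappa)N$. This is bounded uniformly in $t$ by~\eqref{eq:N} and the compactness of $\W$. Assumption~\ref{as:cvx} gives $\iprod{x^t-x_H}{\bar g}\ge\gamma e_t^2$, and so
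\[
\phi_t\ \ge\ s\gamma e_t^2-\kappa Ne_t\ \ge\ (s\gamma-\kappa\mu)e_t^2-2m\kappa\mu\epsilon\,e_t\ =\ c\,e_t(e_t-\D\epsilon).
\]
Finally, apply Theorem~\ref{thm:conv} with $x^*=x_H$, $r=\D\epsilon+\delta$ and $\xi=c\delta^2$, and let $\delta\downarrow0$. \qed

\section{Appendix: Two Examples on the Original Statements}\label{app:examples}

No proof above depends on these examples.

\medskip\noindent\textbf{Smoothness on $\W$ alone does not suffice.} Let $n=5$, $f=1$, $\W=[-11,11]\times\{0\}$, and
\[
Q_i(u,v)=\tfrac12u^2+35(v-b_i)^2,\qquad (b_1,\dots,b_5)=(1,1,-1,-1,0).
\]
These costs are $(2f,1)$-redundant, and on $\W$ we may take $\mu=\gamma=1$. Let agent $5$ be faulty, so that $x_H=(0,0)$. The radius in~\cite[Theorem~4]{LGV} is then $\D_0\epsilon=10$. If agent $5$ sends $(-35,0)$, CGE retains this vector and three non-faulty ones. At $x^t=(11,0)$ we get $\phi_t=11(33-35)<0$, although $e_t>10$.

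\medskip\noindent\textbf{The alternative bound for CGE.} For $\epsilon=0$ and $f\le n/3$, Theorem~5 of~\cite{LGV} asserts that $\phi_t\ge((n-f)\gamma-f\mu)\delta^2$ whenever $e_t\ge\delta$, provided that the coefficient is positive. Take $n=4$, $f=1$, $\W=[-2,2]$ and $Q_i(x)=x^2/2$ for all $i$, so that $\mu=\gamma=1$. At $x^t=\delta=1$, let the faulty agent send $-1/2$. Then $\phi_t=3/2$, while the asserted lower bound is $2$. The proof of that theorem applies at $x^t$ a gradient bound that was established only at $x_H$.

\end{document}
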